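# A Sharp Regret Lower Bound for Adjustable Pump Scheduling with One Tank and Quadratic Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Schneider, Krieg, Nowak and Küfer minimize the maximal regret of a pump operation plan over affine decision rules. This work asks how much arbitrary decision rules can gain in their model, which has one tank, strictly convex quadratic costs and interval demand observed with a delay. It is assumed that the smallest total demand is large enough compared with the fluctuations. A two-state Markov chain then yields a lower bound on the regret of every rule. If the pump and tank limits are inactive, an explicit affine rule attains this bound, and the min-max regret has a closed form. Optimality of affine rules extends to relative regret in this setting, and to absolute regret in unconstrained scalar linear-quadratic control with interval disturbances. With active limits, affine rules can be worse by any factor, and computing the min-max regret is weakly NP-hard. The two min-max regret values reported by Schneider et al. are shown to be optimal among all rules, up to the rounding of their data.

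## 1 Introduction

In adjustable robust optimization, decisions may react to data that have already been observed. For tractability, the reaction is usually required to be affine [1]. Min-max regret compares a decision with the best decision in hindsight, by either a difference or a ratio [2].

Schneider et al. [3] join the two concepts. They give a convergent three-stage discretization algorithm and apply it to the pumps of a drinking water tank. Their method finds the best affine rule, and its third stage is a nonconvex maximization problem. It is therefore natural to ask whether other rules have smaller regret, and whether the nonconvex problem can be avoided.

For worst-case *cost*, affine rules are optimal in one-dimensional inventory models. This was shown by Bertsimas et al. [4] and extended by Iancu et al. [5]. These results do not cover regret, where the perfect-information value is subtracted and couples all periods. Poursoltani and Delage [6] identify two-stage linear regret problems for which affine rules are exact.

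In linear-quadratic control, Sabag et al. [7] prove that linear controllers minimize regret when the *energy* of the disturbance is bounded. The closest work for disturbances bounded in each period is by Didier et al. [8, 9]. They optimize over linear controllers, either exactly with exponentially many vertex constraints, or up to a factor $\pi/2$ by semidefinite programming. In a related vein, Bartlett et al. [10] find linear minimax strategies for an online regression game with bounded labels.

In this paper, the pump problem of [3] is solved over *all* decision rules, for any horizon, prices, number of pumps and delay, provided that a demand condition holds and the operating limits are inactive. The optimal rule is affine. The min-max regret is read off from a least concave majorant in linear time. For unconstrained scalar control systems, this replaces the approximation of [8] by an exact solution that is also optimal among nonlinear controllers. The lower bound remains valid under active limits, with a correction term, but two examples show that the exact solution does not extend to that case.

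Several tools are classical: bounding a min-max value by fixing a distribution, certainty equivalence [11], Helmert's orthogonal contrasts, and the parametric treatment of ratios [12]. The contribution is a distribution and a rule that match.

The remainder is arranged as follows. Section 2 states and normalizes the problem. Section 3 constructs the rule, proves the lower bound and examines active limits. Section 4 evaluates the bound on examples. Section 5 discusses consequences and open cases, and Section 6 concludes.

## 2 Problem description

The model is that of [3, Section 4]. Pump $p\in\{1,\dots,P\}$ delivers $x(p,t)$ in period $t\in\{1,\dots,T\}$. The demand $u$ lies in $\mathcal U=\prod_t[u^{min}(t),u^{max}(t)]$. The cost and the tank level are
$$
f(x)=\sum_{t}e(t)\sum_{p}\big(c_{p,2}x(p,t)^2+c_{p,1}x(p,t)+c_{p,0}\big),\qquad
h(t)=h(t-1)+\frac1A\Big(\sum_p x(p,t)-u(t)\Big),
$$
with $e(t),c_{p,2},A>0$. A plan must satisfy the *terminal condition*
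$$h(T)\ge h^{min,T} \tag{1}$$
and the *operating limits*
$$0\le x(p,t)\le Q(p),\qquad h^{min}\le h(t)\le h^{max}. \tag{2}$$
It is assumed that such a plan exists for every $u\in\mathcal U$. The least cost under (1) and (2) is denoted by $\phi(u)$, and the least cost under (1) alone by $\phi_0(u)$.

### 2.1 Decision rules and regret

Fix a delay $\kappa$ with $1\le\kappa<T$ and put $n=T-\kappa$. A *rule* is any map $u\mapsto x(u)$ in which $x(p,t)$ depends only on $u(1),\dots,u(t-\kappa)$. It is *feasible* if (1) and (2) hold for every $u\in\mathcal U$. For $\beta\ge1$, define
$$
R^{all}_\beta=\inf_{x\text{ feasible}}\ \sup_{u\in\mathcal U}\ \big(f(x(u))-\beta\phi(u)\big).
$$
Let $R^{aff}_\beta\ge R^{all}_\beta$ be the same infimum over feasible affine rules. The problem of [3] is to find $R_1^{aff}$. The bound $N$ that is imposed there on the coefficients may be chosen arbitrarily large and is omitted. Values $\beta>1$ are needed only for relative regret.

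### 2.2 Normalization

Put $\bar x_p=-c_{p,1}/(2c_{p,2})$, $w_{p,t}=1/(e(t)c_{p,2})$ and $W=\sum_{p,t}w_{p,t}$. Then $f(x)=C+\sum_{p,t}(x(p,t)-\bar x_p)^2/w_{p,t}$ for a constant $C$.

Divide $(0,1]$ into consecutive intervals $J_1,\dots,J_T$ of lengths $|J_t|=\sum_pw_{p,t}/W$. The *rate* of a plan in period $t$ is $z_t=\sum_p(x(p,t)-\bar x_p)/|J_t|$. By the Cauchy–Schwarz inequality,
$$
f(x)\ge C+\frac1W\sum_t|J_t|z_t^2,\qquad\text{with equality if }\ x(p,t)=\bar x_p+\frac{w_{p,t}}{W}z_t. \tag{3}
$$
The terminal condition becomes
$$
\sum_t|J_t|z_t\ \ge\ Y(u):=\sum_tu(t)+A\big(h^{min,T}-h(0)\big)-T\sum_p\bar x_p .
$$

For $j\le n$, write $u(j)=\bar u(j)+a_j\sigma_j$, where $\bar u(j)$ is the midpoint of the interval and $\sigma_j\in[-1,1]$. The half-widths $a_j$ are assumed to be positive. Put
$$
S_j=a_j+\dots+a_n,\qquad \tau_j=|J_1|+\dots+|J_{j+\kappa-1}| .
$$
Thus $0<\tau_1<\dots<\tau_n<1$, and a rule can use $\sigma_j$ exactly on $(\tau_j,1]$.

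The last $\kappa$ demands are never observed. Let $\Delta\ge0$ be the sum of their widths. Let $\bar Y$ be the value of $Y$ when $\sigma=0$ and these demands are maximal.

The following *demand condition* is assumed from now on:
$$
Y(u^{min})\ \ge\ \max_{1\le j\le n}\frac{\tau_j}{1-\tau_j}\,S_j. \tag{D}
$$
For constant prices, $\kappa=1$ and $a_j=a$, it reads $Y(u^{min})\ge a(T-1)$. It implies $Y>0$ on $\mathcal U$. Hence
$$
\phi_0(u)=C+Y(u)^2/W, \tag{4}
$$
and this value is attained by the plan (3) with the constant rate $z_t=Y(u)$.

## 3 Optimal rule and lower bound

Fix $\beta\ge1$. The rule is constructed in three steps.

**Step 1 (slopes).** The numbers $b_j=1/(1-\tau_j)-\beta$ increase strictly with $j$. Let $k$ be the number of indices with $b_j\le0$, and put $\vartheta_j=0$ for $j\le k$. Put $g_j=1/b_j$ for $k<j\le n$, and $g_{n+1}=S_{n+1}=0$. For $k<j\le n$, let $\vartheta_j>0$ be the slope on $[g_{j+1},g_j]$ of the least concave majorant of the points $(g_i,S_i)$, $k<i\le n+1$.

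**Step 2 (reference scenario).** Choose $\ell\in\mathbb R$ and $\mu\in[-1,1]^n$ such that
$$
\theta_j\mu_j=\ell\quad(1\le j\le n),\qquad \ell=Z-\beta(Z-\Delta), \tag{5}
$$
where $\theta_j=\max\{|\ell|,\vartheta_j\}$ and $Z=\bar Y+\sum_ja_j\mu_j$.

Such a choice exists. The first equation makes $\mu_j$ a bounded nondecreasing function of $\ell$. This function is continuous, except at $\ell=0$ for $j\le k$, where every value in $[-1,1]$ is allowed. Therefore $\ell+(\beta-1)Z$ takes every real value, in particular $\beta\Delta$.

**Step 3 (time slots).** Put $\rho=1-1/\beta$ and $\chi=\beta\,\mathbf 1_{(\rho,1]}$. For $k<j\le n+1$, define
$$
G_j=\sum_{i=j}^n\frac{a_i}{\theta_i},\qquad L_j=\frac1{\beta+\beta^2G_j},\qquad \rho_j=\rho+L_j .
$$
Then $\rho<\rho_{k+1}<\dots<\rho_{n+1}=1$. Let $\zeta_j=\chi$ for $j\le k$. For $k<j\le n$, let
$$
\zeta_j=\begin{cases}0&\text{on }(0,\rho_j],\\ \beta L_{j+1}/(L_{j+1}-L_j)&\text{on }(\rho_j,\rho_{j+1}],\\ \beta&\text{on }(\rho_{j+1},1].\end{cases}
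$$
The plan $x^\beta(u)$ is given by (3), where $z_t$ is the mean over $J_t$ of
$$
\tilde z=Z+\sum_{j=1}^n a_j(\sigma_j-\mu_j)\,\zeta_j .
$$
Finally, put
$$
V_\beta=(1-\beta)C+\frac1W\Big(Z^2-\beta(Z-\Delta)^2+\sum_{j>k}a_j\theta_j(1-\mu_j^2)\Big).
$$

For $\beta=1$, it holds that $k=0$ and $\ell=\Delta$, so that
$$
V_1=\frac1W\Big(\Delta(2\bar Y-\Delta)+\sum_{j=1}^na_j\Big(\theta_j+\frac{\Delta^2}{\theta_j}\Big)\Big),\qquad\theta_j=\max\{\Delta,\vartheta_j\}. \tag{6}
$$
In this case the rule has a simple meaning. With perfect information, a demand deviation would be spread evenly over $(0,1]$. The rule gives each deviation its own slot $(\rho_j,\rho_{j+1}]$, catches up with the even schedule during that slot, and follows it afterwards.

### 3.1 Optimality of the rule

The first lemma collects what is needed about the majorant. Put $\theta_0=|\ell|$.

**Lemma 3.1.** *Under (D), the following holds.*

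1. *$|\ell|=\theta_0=\dots=\theta_k\le\theta_{k+1}\le\dots\le\theta_n$.*
2. *For $k<j\le n$, one has $b_jG_j\le1$, with equality if $\theta_j>\theta_{j-1}$.*
3. *If $\theta_n>|\ell|$, then $\theta_n\le Y(u^{min})$.*

*Proof.* Since $g_j$ decreases with $j$, concavity makes $\vartheta_j$ nondecreasing. This gives the first statement.

Let $[g_{i'+1},g_i]$ be a maximal linear piece of the majorant, with slope $\vartheta$. The majorant passes through the data points at both ends. For $i\le j\le i'$, it follows that
$$S_j-S_{i'+1}\le\vartheta\,(g_j-g_{i'+1}),$$
with equality for $j=i$. Divide by $\vartheta$ and add the equalities for the pieces further left. This gives $\sum_{r\ge j}a_r/\vartheta_r\le g_j$, with equality when $g_j$ is the right end of a piece. Since $\theta_r\ge\vartheta_r$, it follows that $G_j\le g_j$.

If $\theta_j>\theta_{j-1}$, then $\theta_r=\vartheta_r$ for all $r\ge j$. Moreover, $j=k+1$ or $\vartheta_j>\vartheta_{j-1}$. So $g_j$ is the right end of a piece, and $G_j=g_j$.

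If $\theta_n>|\ell|$, then $k<n$ and $\theta_n$ is the slope of the majorant at the origin. This slope is $\max_{j>k}b_jS_j$. The third statement follows from $b_j\le\tau_j/(1-\tau_j)$ and (D). ∎

In the next two proofs, write $s=\sum_ja_j(\sigma_j-\mu_j)$. Then
$$
0<Z+s-\Delta\le Y(u)\le Z+s. \tag{7}
$$
The two bounds on $Y(u)$ are attained when the last $\kappa$ demands are minimal and maximal, respectively.

The upper bound rests on the fact that the errors caused by different demands are orthogonal.

**Lemma 3.2.** *Under (D), $x^\beta$ is an affine rule. For every $u\in\mathcal U$, it satisfies (1) and $f(x^\beta(u))-\beta\phi_0(u)\le V_\beta$.*

*Proof.* For $k<j\le n$, Lemma 3.1 gives
$$\frac1{1-\rho_j}=\beta+\frac1{G_j}\ge\beta+b_j=\frac1{1-\tau_j},$$
so $\rho_j\ge\tau_j$. For $j\le k$, the inequality $b_j\le0$ means $\rho\ge\tau_j$. Hence every $\zeta_j$ vanishes on $(0,\tau_j]$, and $x^\beta$ is an affine rule. Every $\zeta_j$ has integral $\beta(1-\rho)=1$. Thus $\sum_t|J_t|z_t=Z+s$, and (1) follows from (7).

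For $j>k$, let $\psi_j=\zeta_j-\chi$. This function equals $-\beta$ on $(\rho,\rho_j]$, equals $\beta L_j/(L_{j+1}-L_j)$ on $(\rho_j,\rho_{j+1}]$, and vanishes elsewhere. Its integral is zero. On its support, $\chi$ and all $\psi_i$ with $i>j$ are constant. Therefore $\chi,\psi_{k+1},\dots,\psi_n$ are orthogonal in $L^2(0,1)$, and
$$
\|\chi\|^2=\beta,\qquad\|\psi_j\|^2=\frac{\beta^2}{1/L_j-1/L_{j+1}}=\frac{\theta_j}{a_j}.
$$
Now $\tilde z-Z=s\chi+\sum_{j>k}a_j(\sigma_j-\mu_j)\psi_j$ has integral $s$. Jensen's inequality gives
$$
\sum_t|J_t|z_t^2\le\int_0^1\tilde z^2=Z^2+2Zs+\beta s^2+\sum_{j>k}a_j\theta_j(\sigma_j-\mu_j)^2 .
$$
With (7) and (5), it follows that
$$
\sum_t|J_t|z_t^2-\beta Y(u)^2\le Z^2-\beta(Z-\Delta)^2+2\ell s+\sum_{j>k}a_j\theta_j(\sigma_j-\mu_j)^2 .
$$

Consider the contribution of each index to the last two terms. For $j\le k$, it is $2\ell a_j(\sigma_j-\mu_j)$. This is nonpositive, because $\ell=0$ or $\mu_j=\operatorname{sign}\ell$. For $j>k$, the relation $\ell=\theta_j\mu_j$ shows that it is
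$$a_j\theta_j(\sigma_j^2-\mu_j^2)\le a_j\theta_j(1-\mu_j^2).$$
The claim follows from (3) and (4). ∎

For the lower bound, a random scenario is built from the same numbers $\theta_j$.

**Definition 3.3** (Demand chain). The last $\kappa$ demands are minimal, and $\sigma_j=\mu_j$ for $j\le k$. Write $m_0=\ell$ and $m_j=\theta_j\sigma_j$. For $k<j\le n$, draw $\sigma_j\in\{-1,1\}$ with
$$
\mathbb P(\sigma_j=\pm1\mid\sigma_1,\dots,\sigma_{j-1})=\frac12\Big(1\pm\frac{m_{j-1}}{\theta_j}\Big).
$$

These are probabilities because $|m_{j-1}|=\theta_{j-1}\le\theta_j$. All expectations below refer to this chain. They are finite sums, so no measurability assumption on the rules is needed.

**Lemma 3.4.** *Under (D), every rule $x$ that satisfies (1) on $\mathcal U$ has $\mathbb E[f(x(u))-\beta\phi_0(u)]\ge V_\beta$.*

*Proof.* The proof constructs a multiplier for (1), shows that it is nonnegative, and evaluates the resulting bound.

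The sequence $(m_j)$ is a martingale with $m_k=\ell$. Its increments $\delta_j=m_j-m_{j-1}$ satisfy $\mathbb E\delta_j^2=\theta_j^2-\theta_{j-1}^2$. In particular, $\delta_j=0$ almost surely unless $\theta_j>\theta_{j-1}$. Put $d_j=G_j\delta_j$ for $j>k$. Lemma 3.1 and a change in the order of summation give
$$
b_jd_j=\delta_j,\qquad s=\sum_{j>k}\frac{a_j}{\theta_j}(m_j-\ell)=\sum_{j>k}d_j. \tag{8}
$$
Define
$$
\lambda_t=Z+\sum_{k<j\le t-\kappa}\frac{d_j}{1-\tau_j}.
$$
Then $\lambda_t=\mathbb E[\lambda_T\mid\sigma_1,\dots,\sigma_{t-\kappa}]$. Since $\sum_{t\ge j+\kappa}|J_t|=1-\tau_j$, it also holds that $\sum_t|J_t|\lambda_t=Z+s$.

Next, $\lambda_T\ge0$ is shown. If $\theta_n=|\ell|$, all increments vanish and $\lambda_T=Z$, which is positive by (7). Otherwise, (8) and (5) give
$$
\lambda_T=Z+\sum_{j>k}(\beta+b_j)d_j=Z+\beta s+m_n-\ell=\beta Y(u)+m_n .
$$
This is at least $Y(u^{min})-\theta_n$, which is nonnegative by Lemma 3.1.

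Let $z_t$ be the rates of the rule $x$. They do not depend on the last $\kappa$ demands, and (1) must also hold when these demands are maximal. Hence $\sum_t|J_t|z_t\ge Z+s$. Since $z_t-\lambda_t$ depends only on $\sigma_1,\dots,\sigma_{t-\kappa}$,
$$
\mathbb E\sum_t|J_t|(z_t^2-\lambda_t^2)\ \ge\ 2\sum_t|J_t|\,\mathbb E[\lambda_t(z_t-\lambda_t)]
=2\,\mathbb E\Big[\lambda_T\sum_t|J_t|(z_t-\lambda_t)\Big]\ \ge\ 0 .
$$

The $d_j$ are centered and orthogonal, and $Y(u)=Z-\Delta+s$ on the chain. Therefore
$$
\mathbb E\sum_t|J_t|\lambda_t^2=Z^2+\sum_{j>k}\frac{\mathbb Ed_j^2}{1-\tau_j},\qquad
\mathbb E\,Y(u)^2=(Z-\Delta)^2+\sum_{j>k}\mathbb Ed_j^2 .
$$
It follows that
$$
\mathbb E\Big[\sum_t|J_t|z_t^2-\beta Y(u)^2\Big]\ge Z^2-\beta(Z-\Delta)^2+\sum_{j>k}b_j\,\mathbb Ed_j^2 .
$$
By (8), the last sum equals
$$
\sum_{j>k}G_j(\theta_j^2-\theta_{j-1}^2)=\sum_{j>k}\frac{a_j}{\theta_j}(\theta_j^2-\ell^2)=\sum_{j>k}a_j\theta_j(1-\mu_j^2).
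$$
Together with (3) and (4), this proves the claim. ∎

The operating limits have not been used so far.

**Definition 3.5** (Inactive limits). The operating limits are *inactive for $\beta$* if, for every $u\in\mathcal U$, both $x^\beta(u)$ and the constant-rate plan attaining (4) satisfy (2).

Both plans are affine in $u$, so this can be checked with $O(PT^2)$ arithmetic operations. For $\beta=1$, raising all demands by a constant changes neither $\mu$ nor the $\zeta_j$. Thus (D) holds and the limits are inactive if first the base demand, and then the capacities and the tank range, are taken large enough.

The main result now follows from the two bounds.

**Theorem 3.6.** *Let $\beta\ge1$ and assume (D).*

1. *For arbitrary operating limits, $R_\beta^{all}\ge V_\beta-\beta\,\mathbb E[\phi(u)-\phi_0(u)]$.*
2. *If the limits are inactive for $\beta$, then*
$$R_\beta^{all}=R_\beta^{aff}=V_\beta,$$
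*and the affine rule $x^\beta$ is optimal among all feasible rules.*

*The value $V_1$ can be computed with $O(P+T)$ arithmetic operations.*

*Proof.* A supremum over $\mathcal U$ is at least the expectation under the chain, so Lemma 3.4 gives the first statement. If the limits are inactive, then $\phi=\phi_0$ and $x^\beta$ is feasible. Lemma 3.2 then gives $R^{aff}_\beta\le V_\beta$.

The weights $w_{p,t}$ are products of a pump factor and a period factor, and the majorant of sorted points is found in linear time. This gives the operation count for (6). ∎

**Corollary 3.7.** *Assume (D) and $\phi_0>0$ on $\mathcal U$. Then $V_\beta$ has a unique zero $\beta^*\ge1$. If the limits are inactive for $\beta^*$, then $x^{\beta^*}$ minimizes $\sup_uf(x(u))/\phi(u)$ over all feasible rules, and the minimum is $\beta^*$.*

*Proof.* By Lemmas 3.2 and 3.4, $V_\beta$ is the min-max value of $f-\beta\phi_0$ over the rules that satisfy (1). Hence $V_1\ge0$, and the difference quotients of $\beta\mapsto V_\beta$ lie in $[-\max\phi_0,-\min\phi_0]$. This gives the unique zero.

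Under inactive limits, Lemma 3.2 shows that $x^{\beta^*}$ has ratio at most $\beta^*$. By Lemma 3.4, every feasible rule has a scenario with ratio at least $\beta^*$. ∎

### 3.2 Scalar linear-quadratic control

The two lemmas also solve the scalar unconstrained case of the regret problem in [8]. Consider the system
$$y_{t+1}=F_ty_t+B_tv_t+\omega_t,\qquad|\omega_t|\le\bar\omega_t,\qquad t=1,\dots,n,$$
with known $y_1$ and cost $\sum_{t=1}^n(r_tv_t^2+c_{t+1}y_{t+1}^2)$. Assume $F_t,B_t\ne0$ and $r_t,c_{t+1},\bar\omega_t>0$. A *controller* chooses $v_t\in\mathbb R$ as any function of $\omega_1,\dots,\omega_{t-1}$.

With $c_1=0$ and $K_{n+1}=c_{n+1}$, define
$$
H_t=r_t+B_t^2K_{t+1},\quad K_t=c_t+\frac{F_t^2r_tK_{t+1}}{H_t},\quad
\Lambda_t=\prod_{i\le t}\frac{F_ir_i}{H_i},\quad \gamma_t=\frac{B_t^2}{H_t\Lambda_t^2}.
$$

**Theorem 3.8.** *For this system, let $\vartheta_j$ be the slopes of Step 1 for $a_j=|\Lambda_j|K_{j+1}\bar\omega_j$ and $b_j=\gamma_1+\dots+\gamma_j$. The min-max regret over all controllers equals $\sum_ja_j\vartheta_j$, and it is attained by an affine controller.*

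*Proof.* For known disturbances, the optimal cost from state $y$ at time $t$ is $K_ty^2+2\eta_ty$ plus a term free of $y$. Here $\eta_{n+1}=0$ and $\eta_t=(F_tr_t/H_t)(K_{t+1}\omega_t+\eta_{t+1})$. Completing the square in $v_t$ in each Bellman equation and summing shows that the regret equals
$$
\sum_t\frac{B_t^2}{H_t}\Big(\frac{H_t}{B_t}v_t+K_{t+1}F_ty_t+K_{t+1}\omega_t+\eta_{t+1}\Big)^2 .
$$
Write $\Lambda_jK_{j+1}\omega_j=a_j\sigma_j$ and $s=\sum_ja_j\sigma_j$. The recursion gives $\Lambda_t(K_{t+1}\omega_t+\eta_{t+1})=\sum_{j\ge t}a_j\sigma_j$. So the regret is
$$
\sum_{t=1}^n\gamma_t(s-p_t)^2,\qquad p_t=\sum_{j<t}a_j\sigma_j-\Lambda_t\Big(\frac{H_t}{B_t}v_t+K_{t+1}F_ty_t\Big). \tag{9}
$$
Solving recursively for $v_t$ shows that controllers correspond bijectively to families of functions $p_t(\sigma_1,\dots,\sigma_{t-1})$. The correspondence preserves affinity.

Now take a pump problem with $P=\kappa=W=1$, $T=n+1$, $\Delta=0$, half-widths $a_j$ and $\tau_j=b_j/(1+b_j)$. Choose $\bar Y$ large enough for (D), and put $\tau_0=0$. For a rule that satisfies (1) with equality, let
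$$E_t=\sum_{i\ge t}|J_i|z_i,\qquad p_t=\sum_{i<t}|J_i|z_i+(1-\tau_{t-1})z_t-\bar Y .$$
This is again an affinity-preserving bijection onto all families $(p_t)_{t\le n}$.

It holds that $E_t=(1-\tau_{t-1})z_t+s-p_t$ and $E_{t+1}=(1-\tau_t)z_t+s-p_t$. Hence
$$
|J_t|z_t^2+\frac{E_{t+1}^2}{1-\tau_t}-\frac{E_t^2}{1-\tau_{t-1}}=\gamma_t(s-p_t)^2 .
$$
Summing over $t\le n$ shows that $f-\phi_0$ equals the sum in (9). The rule $x^1$ satisfies (1) with equality. Lemmas 3.2 and 3.4 therefore give the claim, with $V_1=\sum_ja_j\vartheta_j$ by (6). ∎

### 3.3 Discussion of the result with regard to active limits

Theorem 3.6 says that affine rules are optimal and that the optimal value is easy to compute. In the following, it is shown that each statement can fail under active limits, even though (D) holds. For the first one, a single pump capacity suffices.

**Proposition 3.9.** *The ratio $R_1^{aff}/R_1^{all}$ is unbounded over instances with $P=T=2$ and $\kappa=1$ that satisfy (D).*

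*Proof.* Let $0<\varepsilon\le1/5$. Both pumps have cost $x^2$, and
$$e=(1/\varepsilon,1),\qquad Q=(1,3),\qquad u(1)\in[1,3],\qquad u(2)=0.$$
Take $A=1$, $h^{min}=0$, $h(0)=h^{min,T}=3$ and $h^{max}=11$. Condition (D) reads $1\ge\varepsilon$.

Consider the rule that is idle in period 1 and splits $u(1)$ optimally between the pumps in period 2. Its marginal cost is at most $4$. Pumping an amount $y$ in period 1 would save at most $4y$ and cost at least $y^2/(2\varepsilon)$. Hence $R_1^{all}\le8\varepsilon$.

Let $v_i$ be the perfect-information value of $x(1,2)$ for $u(1)=i$. Then $v_1=1/(2+2\varepsilon)$, $v_2=2v_1$ and $v_3\le1$. Thus $2v_2-v_1-v_3\ge1/4$, and every affine function of $u(1)$ misses one of the three values by at least $1/16$.

By first-order optimality, the regret of a feasible plan is at least its squared distance from the perfect-information plan. Hence $R_1^{aff}\ge1/256$. ∎

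For the second statement, the limits are chosen such that only one rule is feasible.

**Theorem 3.10.** *Unless $\mathrm P=\mathrm{NP}$, neither $R_1^{aff}$ nor $R_1^{all}$ can be computed to additive accuracy $\varepsilon$ in time polynomial in the input length and $\log(1/\varepsilon)$. This holds already for one pump, $\kappa=1$, positive demands and instances that satisfy (D).*

*Proof.* The reduction is from the NP-complete problem Partition [13]: given positive integers $\alpha_1,\dots,\alpha_\nu$ with sum $M$, decide whether $\sum_i\pm\alpha_i=0$ for some choice of signs.

Let $T=\nu+3$, $a_0=0$ and $(a_1,\dots,a_T)=(M,\alpha_1,\dots,\alpha_\nu,M,0)$. The pump has cost $x^2$. Put $A=1$, $h^{min}=0$ and
$$
Q=h(0)=h^{min,T}=h^{max}=3M,\qquad w_t=3M-a_{t-1},\qquad e(t)=1/w_t .
$$
The demands are $u(t)=3M-2a_{t-1}+a_t+\xi_t$ with $|\xi_t|\le a_t$. Put $\xi_0=0$.

The left side of (D) is $3M(T-2)$. Since $a_t\le M$ and $w_t\ge2M$, the right side is at most $W/2\le3MT/2$. So (D) holds.

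First, the feasible rules are determined. For a feasible rule, $D_t=3M-h(t)-a_t-\xi_t$ depends only on $\xi_1,\dots,\xi_{t-1}$, and $D_0=0$. The tank equation gives
$$x(1,t)=w_t+\xi_{t-1}+D_{t-1}-D_t .$$
The upper tank limit at $\xi_t=-a_t$ gives $D_t\ge0$, and (1) then gives $D_T\equiv0$. If $D_t\equiv0$, the capacity limit at $\xi_{t-1}=a_{t-1}$ gives $D_{t-1}\le0$. By backward induction all $D_t$ vanish, so that
$$x(1,t)=w_t+\xi_{t-1}.$$
This affine rule is feasible, since its flows and levels lie in $[M,3M]$ and $h(T)=3M$. Hence $R_1^{aff}=R_1^{all}=:R$.

Put $\Xi=\sum_t\xi_t$. The rule costs $W+2\Xi+\sum_{t<T}\xi_t^2/w_{t+1}$, and $\phi(u)\ge\phi_0(u)=(W+\Xi)^2/W$. Its regret is therefore at most
$$
\sum_{t<T}\frac{\xi_t^2}{w_{t+1}}-\frac{\Xi^2}W\ \le\ K:=\sum_{t<T}\frac{a_t^2}{w_{t+1}}. \tag{10}
$$

Suppose that a partition exists, and take $\xi=(M,\pm\alpha_1,\dots,\pm\alpha_\nu,-M,0)$ with $\Xi=0$. All partial sums of $\xi$ lie in $[0,2M]$. The plan $x(1,t)=w_t$ has levels $3M-a_t-\sum_{i\le t}\xi_i\in[0,3M]$ and ends at $3M$. It is feasible and costs $W$. Hence $R=K$.

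Suppose that no partition exists. Then $|\sum_t\pm a_t|\ge1$ for all signs. For any scenario, put $d=\sum_t(a_t-|\xi_t|)$, so that $|\Xi|\ge1-d$. Since $a_t^2-\xi_t^2\ge a_t-|\xi_t|$ and $w_{t+1}\le W$, the left side of (10) is at most
$$K-\frac{d+\max\{1-d,0\}^2}{W}\le K-\frac3{4W}.$$
Accuracy $\varepsilon=1/(4W)$ thus decides Partition. ∎

## 4 Results

In this section, the bound is evaluated for $\beta=1$, first for stationary data and then for the two instances in [3, Section 4.2].

### 4.1 Dependence on the horizon

Let the price be constant, so that $W=wT$ for a fixed $w$. Let $\kappa=1$, let every demand have half-width $a$, and impose no operating limits. Assume (D) and $\bar Y=O(T)$.

Here $\Delta=2a$, $g_j=(T-j)/j$ and $\vartheta_j=aj(j+1)/T$. It follows that $\sum_ja\vartheta_j=a^2(T^2-1)/3$. Since $\vartheta_j\le\theta_j+\Delta^2/\theta_j\le\vartheta_j+2\Delta$, formula (6) gives
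$$
R_1^{all}=\frac{a^2T}{3w}+O(1).
$$

For comparison, consider the simple rule that replaces each deviation in the next period. When the last demand is minimal, its regret is
$$
\frac1w\Big(a^2\sum_j\sigma_j^2-\frac{(a\sum_j\sigma_j-\Delta)^2}{T}+\frac{2\bar Y\Delta}T\Big),
$$
and its maximal regret is $a^2T/w+O(1)$. Even with an unlimited tank, the regret thus grows linearly in $T$, and the best rule gains an asymptotic factor of exactly three.

### 4.2 Comparison with the published regret values

The seven-period instance [3, Table 4] has $\kappa=2$, $W=7.25/0.000404$, $\Delta=569.37$ and $\bar Y\approx6693.909$. Further,
$$
a=(187.5,\ 371.135,\ 389.61,\ 244.9,\ 85.855),\qquad g=\Big(\tfrac{21}8,\tfrac{16}{13},\tfrac{12}{17},\tfrac8{21},\tfrac4{25}\Big).
$$
This gives $\theta_1=569.37$, $\theta_2\approx707.076$ and $\theta_3=\theta_4=\theta_5\approx1020.517$. Condition (D) holds, as $Y(u^{min})\approx4845.5$. Formula (6) yields $V_1\approx496.419$.

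The demand chain has four scenarios. In three of them, the constant-rate plan satisfies (2). In the fourth, all $\sigma_j$ equal $1$. It has probability $0.7640$, and the plan falls short of the lower tank limit by a volume of $47.615$ in period 4.

Moving this volume from the last three periods to the first four, in proportion to the weights $w_{1,t}$, restores feasibility. The additional cost is
$$0.000404\cdot47.615^2\cdot\big(\tfrac1{4.25}+\tfrac13\big)\approx0.521.$$
The first part of Theorem 3.6 therefore gives the lower bound $496.419-0.7640\cdot0.521\approx496.021$.

In the three-period instance [3, Table 2], both slopes are smaller than $\Delta$. The chain reduces to the scenario $u=(1125,\ 2278.35,\ 1168.83)$, and a direct argument applies without (D). The upper tank limit allows at most $1030$ units in period 1. The terminal condition requires at least $3531.4$ units in total, because $u(3)$ is not observed. Minimizing (3) under these two constraints gives the cost $616.962$, whereas $\phi(u)\approx389.677$.

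| Instance | Affine regret reported in [3] | Lower bound for all rules |
|---|---|---|
| $T=3$ | 227.2854 | 227.285 |
| $T=7$ | 496.0199 | 496.021 |

In the second row, the bound exceeds the reported value by about $0.001$. This is within the effect of rounding the demands to two decimals: changing $u^{min}(7)$ by $0.005$ moves the bound by about $0.004$. To this accuracy, no decision rule improves on either published value.

## 5 Discussion

The authors of [3] ask for better ways to choose the initial discretization of their algorithm. Under (D) and inactive limits, the demand chain provides one. For $\beta=1$ and an affine rule, every expectation in the proof of Lemma 3.4 depends only on the first and second moments of $\sigma$. By Carathéodory's theorem, these moments are reproduced by at most $n(n+1)/2+1$ sign vectors from the support of the chain.

Include each of these vectors twice, once with minimal and once with maximal unobserved demands. The proof uses (1) only at these scenarios. Hence there is a set of at most $n(n+1)+2$ extremal scenarios on which the first stage already returns the optimal value.

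With active limits, Theorem 3.10 shows that, unless $\mathrm P=\mathrm{NP}$, the scaling observed in [3] cannot be turned into a running time polynomial in the input length and $\log(1/\varepsilon)$. The difficulty comes from the regret objective, since the worst-case cost of the hard instances is simply attained at $u^{max}$.

The hardness is weak and does not exclude approximation schemes. Systems with several tanks, and a description of the active limits under which affine rules stay optimal, are not treated here.

## 6 Conclusion

A lower bound on the regret of every adjustable rule was proved for the single-tank pump problem with quadratic costs under the demand condition (D). When the operating limits are inactive, an explicit affine rule attains it. In that case, the restriction to affine rules in [3] loses nothing and no iterative method is needed. When the limits are active, the restriction can lose an arbitrary factor, and the problem is weakly NP-hard.

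## References

[1] A. Ben-Tal, A. Goryashko, E. Guslitzer and A. Nemirovski. Adjustable robust solutions of uncertain linear programs. *Mathematical Programming* 99, 2004.

[2] P. Kouvelis and G. Yu. *Robust Discrete Optimization and Its Applications*. Kluwer, 1997.

[3] K. Schneider, H. Krieg, D. Nowak and K.-H. Küfer. An adaptive three-stage algorithm for solving adjustable min-max-regret problems. arXiv:2411.19174, 2024.

[4] D. Bertsimas, D. A. Iancu and P. A. Parrilo. Optimality of affine policies in multistage robust optimization. *Mathematics of Operations Research* 35, 2010.

[5] D. A. Iancu, M. Sharma and M. Sviridenko. Supermodularity and affine policies in dynamic robust optimization. *Operations Research* 61, 2013.

[6] M. Poursoltani and E. Delage. Adjustable robust optimization reformulations of two-stage worst-case regret minimization problems. *Operations Research* 70, 2022.

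[7] O. Sabag, G. Goel, S. Lale and B. Hassibi. Regret-optimal LQR control. arXiv:2105.01244, 2021.

[8] A. Didier, J. Sieber and M. N. Zeilinger. A system level approach to regret optimal control. *IEEE Control Systems Letters* 6, 2022.

[9] A. Didier and M. N. Zeilinger. Generalised regret optimal controller synthesis for constrained systems. arXiv:2211.08101, 2022.

[10] P. L. Bartlett, W. M. Koolen, A. Malek, E. Takimoto and M. K. Warmuth. Minimax fixed-design linear regression. *Conference on Learning Theory*, 2015.

[11] H. A. Simon. Dynamic programming under uncertainty with a quadratic criterion function. *Econometrica* 24, 1956.

[12] W. Dinkelbach. On nonlinear fractional programming. *Management Science* 13, 1967.

[13] R. M. Karp. Reducibility among combinatorial problems. In *Complexity of Computer Computations*. Plenum, 1972.
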